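# Mixture-of-Experts under High-Rate Gating: What the Experts' View of the Input Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite-rate Mixture-of-Experts (MoE) model, the gate sends an index at rate $I(X;T)$, but the selected expert also reads $X$ itself. This letter asks how much gating rate that saves. For every semialgebraic or subanalytic model, we show that the least rate giving excess risk $\varepsilon$ is
$$\Lambda\ln(1/\varepsilon)-M\ln\ln(1/\varepsilon)+O(1).$$
The coefficients are determined by the largest volume that one expert can serve near each input, and a deterministic per-sample gate attains the rate. For affine experts and a bilinear target, $\Lambda$ is a real log canonical threshold. Softmax gates with affine scores, at any depth, are governed instead by a non-commutative rank. For multiplication of large matrices, affine experts save a quarter of the rate under the best gate, and only a bounded number of nats under these softmax gates.

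## I. Introduction

An MoE model routes each input to one of several predictors [1], [2]. Khalesi and Deylam Salehi [3] treat the router as a channel $X\to T$ of rate $R_g=I(X;T)$. They bound the risk through $D(R_g)$, the smallest loss available from a given expert bank at that rate. They evaluate this function for a binary channel, and their follow-up [4] computes it numerically for a finite bank. Neither paper determines how it decays when the bank is designed for the rate.

The problem differs from ordinary compression because the prediction $h(X;W_T)$ depends on the input as well as on the message. Consider an onboard unit that can apply only an affine map to its measurements, and a stronger processor that sees the same measurements and tells it which map to use. The message need not describe the input or the answer. It only has to name a map that is accurate at the current input. We ask how much shorter such a message can be.

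**Novelty and Contribution:** Theorem 1 gives the optimal gating rate up to a bounded term, with no nondegeneracy condition on the loss. Theorems 2 and 3 evaluate it for affine experts, first for all scalar analytic targets and then for all bilinear targets. Theorem 4 gives the optimal rate of softmax gates for all quadratic targets. It can exceed the unrestricted optimum by an arbitrarily large factor.

Dar [5] applies high-rate quantization to MoE with constant experts, counting experts rather than information. Linder and Zamir [6] find the high-resolution rate–distortion function, including its constant term, for locally quadratic distortions. Kawabata and Dembo [7] treat metric distortions. These settings exclude affine experts, which can be accurate on a hyperbolic cross or near a singular variety.

The closest general result is due to Riegler, Koliander and Bölcskei [8]. They derive converses from upper bounds on the volume of distortion balls. For achievability they separately assume a measure on reproductions that covers every input. Our main step proves that a matching measure always exists for subanalytic losses, even when the exponent varies with the input and carries logarithms.

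Our formula has the shape of S. Watanabe's expansion of the Bayesian free energy [9]. Its coefficients have been interpreted as costs of describing a parameter, by K. Watanabe and in [10]. That theory concerns one function on parameter space. Here volumes are taken in input space, maximized over experts, and assembled into a covering. To our knowledge, Theorems 1–4 are new.

**Organization:** Section II sets up the model, and Section III states the general law. Section IV treats affine experts and softmax gates. Section V works out examples, and Section VI concludes. Proofs appear in the appendices.

## II. MoE as a High-Rate Communication System

**System Model:** The input $X$ has a bounded density on $\Omega=(0,1)^d$. Experts come from a family $h(\cdot;w)$, $w\in\mathbb R^q$. A bank is a finite list $W_1,\dots,W_n$ of any length. A gate draws $T\in[n]$ with probabilities $g_t(X)$, and the prediction is $h(X;W_T)$. Information is measured in nats, and $F\asymp G$ means that $F$ and $G$ agree up to constant factors.

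**Loss and Risk:** For a loss $\ell$ with values in $[0,1]$, put
$$\bar\ell(x,w)=\mathbb E[\ell(h(x;w),Y)\mid X=x],\qquad \Delta(x,w)=\bar\ell(x,w)-\inf_{w'}\bar\ell(x,w').$$

**Assumption A.** The excess loss $\Delta$ is subanalytic, and it is continuous in $x$ for each $w$.

Subanalytic always means globally subanalytic: definable by a first-order formula from polynomials and analytic functions restricted to compact boxes [11]. For example, Assumption A holds for $Y=f(X)$ and $\ell=\min\{1,|\hat y-y|^2\}$ in the following case. The target $f$ is a ReLU network or is analytic near $[0,1]^d$, and the experts are polynomials of fixed degree or ReLU networks of fixed architecture with an output bias.

**Rate-Constrained Objective:** We study
$$\mathcal R(\varepsilon)=\inf\{I(X;T):\ \mathbb E\,\Delta(X,W_T)\le\varepsilon\},\tag{1}$$
where the infimum runs over all banks and gates. Its inverse $D^*(R_g)$ is the function $D(R_g)$ of [3], optimized over banks and measured above the floor $\mathbb E\inf_w\bar\ell(X,w)$.

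## III. The High-Rate Law

Let $Q(z,r)=\{x\in\Omega:\|x-z\|_\infty\le r\}$. The largest volume that one expert serves near $z$ is
$$V(z,r,\varepsilon)=\sup_w\ \operatorname{vol}\{x\in Q(z,r):\Delta(x,w)\le\varepsilon\}.$$

**Theorem 1 (High-rate law).** *Let Assumption A hold.*

*(a) For each $z\in\Omega$ there are a rational $\lambda(z)\ge0$ and an integer $\mu(z)\ge0$ such that, for every sufficiently small fixed $r$,*
$$V(z,r,\varepsilon)\asymp\varepsilon^{\lambda(z)}\ln^{\mu(z)}(1/\varepsilon)\qquad(\varepsilon\to0).$$
*The pair $(\lambda,\mu)$ takes finitely many values, each on a subanalytic set.*

*(b) With $\Lambda=\mathbb E\lambda(X)$ and $M=\mathbb E\mu(X)$,*
$$\mathcal R(\varepsilon)=\Lambda\ln\frac1\varepsilon-M\ln\ln\frac1\varepsilon+O(1).\tag{2}$$

*(c) Formula (2) also holds when (1) is restricted to deterministic gates.*

Appendix B proves the theorem, using a volume lemma from Appendix A. When $\Lambda>0$, inverting (2) gives
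$$D^*(R_g)\asymp R_g^{-M/\Lambda}\,e^{-R_g/\Lambda}.$$

**Remark 1 (Per-sample routing).** A deterministic gate has $I(X;T)=H(T)$. A prefix code for a single routing decision therefore comes within $O(1)$ nats of the block-coding limit. The general one-shot bound [12] has overhead $\ln(\mathcal R+1)+O(1)$, which is of the same order as the second term in (2).

**Remark 2 (Lipschitz regularity is not enough).** Let $S\subset(0,1)$ be a Cantor set of positive length, and let $f(x)=\operatorname{vol}(S\cap(0,x))$. Take uniform $X$, constant experts and clipped squared loss. Every neighborhood contains an interval on which $f$ is constant, so $\lambda=\mu=0$ everywhere. Yet the law of $f(X)$ has a continuous component, so $\mathcal R(\varepsilon)\to\infty$. Theorem 1 shows that in subanalytic models, large cells near every input do suffice to cover the inputs efficiently.

## IV. Affine Experts and Softmax Gates

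In this section $Y=f(X)$, the loss is $\min\{1,|\hat y-y|^2\}$, and the experts are all affine maps. The benchmark is the family of constant experts, which ignore $X$. If the Jacobian of an analytic $f$ has generic rank $s$, then Theorem 1 and the constant rank theorem give $(\Lambda,M)=(s/2,0)$ for that benchmark.

### A. Unrestricted Gates

**Theorem 2 (Scalar targets).** *Let $f$ be real-valued, analytic near $[0,1]^d$, and not affine. Let $k$ be the largest rank of its Hessian on $\Omega$. If $k=1$, then $(\Lambda,M)=(1/4,0)$. If $k\ge2$, then $\Lambda=1/2$ and*
$$M=\mathbb P\big(\nabla^2f(X)\text{ has exactly one positive and exactly one negative eigenvalue}\big).$$

Thus reading the input halves the rate in rank one, and saves $\ln\ln(1/\varepsilon)$ nats at rank-two saddles. Elsewhere the saving is bounded.

Vector-valued targets allow more. For a nonzero bilinear map $B(u,v)$ with $x=(u,v)$, let $\lambda_B$ be the real log canonical threshold of $|B|^2$, and let $m_B$ be its multiplicity. They are characterized by [9, Ch. 7]
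$$v_B(\varepsilon):=\operatorname{vol}\{x\in[-1,1]^d:|B(x)|^2\le\varepsilon\}\asymp\varepsilon^{\lambda_B}\ln^{m_B-1}(1/\varepsilon).\tag{3}$$

**Theorem 3 (Bilinear targets).** *If $f=B$, then $(\Lambda,M)=(\lambda_B,m_B-1)$.*

Both theorems are proved in Appendix C.

### B. Softmax Gates

Call a gate *log-concave* if each $g_t$ is log-concave. Softmax gates with affine scores and their hard top-1 limits are log-concave. So are trees of such gates of any depth [2], with $T$ the leaf.

For a quadratic map $f$, write $f(z+y)=f(z)+Df(z)y+\Gamma(y,y)$, where $\Gamma$ is symmetric and bilinear. Define
$$\nu=\min\{\operatorname{codim}E+\operatorname{codim}F:\ E,F\subseteq\mathbb R^d\text{ subspaces},\ \Gamma(E,F)=0\}.$$
This is the non-commutative rank [13] of the span of the Hessians of the components of $f$.

**Theorem 4 (Softmax rate).** *Let $f$ be a quadratic map that is not affine. Suppose the density of $X$ is also bounded away from zero. Over log-concave gates, the infimum in (1) is*
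$$\frac\nu4\ln\frac1\varepsilon+O(1).$$
*A single softmax layer with affine scores attains this rate.*

Appendix D contains the proof.

## V. Worked Examples

The table gives the coefficient of $\ln(1/\varepsilon)$ for three designs. Its last column gives $M$ for affine experts with the best gate.

| Target | Constant experts, best gate | Affine experts, softmax gate | Affine experts, best gate | $M$ |
|---|---|---|---|---|
| Inner product in $\mathbb R^k$, $k\ge2$ | $1/2$ | $k/2$ | $1/2$ | $0$ |
| Entrywise product in $\mathbb R^k$ | $k/2$ | $k/2$ | $k/2$ | $k$ |
| $(u_0v_0,\ u_0v_1+u_1v_0)$ | $1$ | $1$ | $3/4$ | $0$ |
| Product of two $k\times k$ matrices | $k^2/2$ | $k^2/2$ | $\frac12\lceil3k^2/4\rceil$ | $k\bmod2$ |

In every row, some linear combination of the outputs is a nondegenerate quadratic form. Hence $\nu=d$, which gives the softmax column. The last two columns are obtained as follows.

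1. The inner product is covered by Theorem 2.
2. For the entrywise product, $v_B$ is comparable to a product of $k$ areas, each of order $\sqrt\varepsilon\ln(1/\varepsilon)$.
3. In the third row, $B(u,\cdot)$ has singular values of order $|u|$ and $u_0^2/|u|$. A dyadic shell $|u|\asymp b\ge\sqrt\varepsilon$ therefore contributes order $\varepsilon^{3/4}b^{1/2}$ to $v_B$. The remaining disc contributes $O(\varepsilon)$.
4. For matrix multiplication, Aoyagi and Watanabe [14] proved that $(\lambda_B,m_B)=(3k^2/8,1)$ for even $k$, and $((3k^2+1)/8,2)$ for odd $k$.

The matrix saving has a geometric explanation. The expert tangent at $(u_*,v_*)$ has error $(u-u_*)(v-v_*)$. This vanishes when $u=u_*$, which imposes $k^2$ conditions. It also vanishes when both differences have rank about $k/2$ and the range of the second lies in the kernel of the first. That imposes only $\lceil3k^2/4\rceil$ conditions [15], [16]. The resulting set is curved, and Theorem 4 shows that log-concave gates cannot exploit it.

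This affects the bound of [3], which assumes that training comes within $\delta_m$ of $D(R_g)$. For even $k$, a well-designed bank has $D(R_g)=O(e^{-8R_g/(3k^2)})$. Every affine-score softmax gate of rate $R_g$ has risk at least a constant times $e^{-2R_g/k^2}$. For such a bank and gate, the correction terms in that bound must exceed $D(R_g)$ by a factor exponential in $R_g$, whatever the sample size.

## VI. Conclusion

At high rate, the value of letting experts read the input is set by the volume on which a single expert is accurate. For subanalytic models, this local quantity determines the optimal gating rate up to a bounded term. The gate architecture then decides how much of the saving is available.

The results concern population risk in fixed dimension. The bounded term is not identified, and the optimal gates come from random selection. Finding that term, and finding an efficient gate that realizes the saving for matrix multiplication, remain open.

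## Appendix A: A Volume Lemma

We use the following standard facts [11]. Subanalytic sets are closed under first-order definitions, and they admit cell decompositions and subanalytic choice functions. A subanalytic set of positive volume has nonempty interior.

We also use the preparation theorem of Parusiński and of Lion and Rolin [17], in the form given in [18].

**Preparation theorem.** *Given finitely many subanalytic functions $f_i(a,y)$ with $y\in\mathbb R$, their domain has a finite partition into subanalytic cells, on each of which*
$$f_i(a,y)=c_i(a)\,|y-\theta(a)|^{p_i}\,U_i(a,y),\qquad \tfrac12<U_i<2.$$
*Here $p_i\in\mathbb Q$, the functions $c_i$ and $\theta$ are subanalytic, and the graph of $\theta$ avoids the cell. Each nonempty fiber of a cell is a point or an open interval.*

Call $F\ge0$ *log-tame* if, uniformly on its domain,
$$F\asymp\sum_i\sigma_i\prod_j\ln\tau_{ij}\tag{4}$$
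for finitely many subanalytic functions $\sigma_i\ge0$ and $\tau_{ij}\ge2$. Empty products are allowed. An *order* is a function
$$\Phi(y)=y^\lambda\ln^\mu(e+1/y),\qquad\lambda\in\mathbb Q,\quad\mu\in\mathbb Z_{\ge0}.$$
Orders are totally ordered by their size as $y\to0$.

Comte, Lion and Rolin [19] showed that subanalytic volumes are polynomials in subanalytic functions and their logarithms. The following variant has only nonnegative terms, which lets us also maximize over experts.

**Lemma 1.** *Let $F(a,y)$ be bounded and log-tame on $A\times(0,1)^q$, with $A$ subanalytic.*

*(i) If $F$ is measurable in $y$, then $\int F(a,y)\,dy$ is log-tame.*

*(ii) There are finitely many subanalytic maps $y_i(a)$ with $\sup_yF(a,y)\asymp\sum_iF(a,y_i(a))$. In particular, the supremum is log-tame.*

*(iii) If $q=1$, there is a subanalytic $K\ge2$ such that*
$$\Phi_a(y)/K(a)\le F(a,y)\le K(a)\Phi_a(y)\qquad\text{for }y<1/K(a).$$
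*Here $\Phi_a$ is an order or zero. It takes finitely many values, each on a subanalytic set.*

*Proof.* We may assume equality in (4). For (i) and (ii), induction on $q$ reduces the claim to $q=1$. Prepare all the $\sigma_i$ and $\tau_{ij}$ together, and consider one term on one cell. A point fiber contributes nothing to the integral and supplies its own maximizer.

On an interval fiber, $t=|y-\theta(a)|$ ranges over an interval $(\alpha(a),\beta(a))$ with $0\le\alpha<\beta<\infty$. Put $u=\ln t$. The term is comparable to
$$s(a)e^{pu}\,\Pi(u),\qquad \Pi(u)=\prod_{j=1}^J\ln\big(2c_j(a)e^{p_ju}\big),$$
because $\tau_j\le2c_jt^{p_j}\le4\tau_j$. Discard the set where $s(a)=0$. Each factor of $\Pi$ is affine in $u$, has a fixed slope, and is at least $\ln2$ on the interval. Hence
$$\Pi(u)\le C(1+|u-u'|)^J\,\Pi(u')\tag{5}$$
for all $u,u'$ in the interval.

Let $G(u)=e^{\kappa u}\Pi(u)$, with $\kappa=p+1$ for the integral and $\kappa=p$ for the supremum. Define
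$$t_*=\begin{cases}(\alpha+\beta)/2,&\kappa>0,\\ \sqrt{\alpha\beta},&\kappa=0,\\ 2\alpha\beta/(\alpha+\beta),&\kappa<0.\end{cases}$$
Boundedness of $F$ excludes $\alpha=0$ with $\kappa\le0$, except for a supremum with $G$ constant. In that case take $t_*=\beta/2$.

If $\kappa\ne0$, then $\ln t_*$ is within $\ln2$ of the endpoint where $e^{\kappa u}$ is largest. By (5),
$$\sup G\asymp G(\ln t_*),\qquad \int G\,du\asymp G(\ln t_*)\min\{1,\ln(\beta/\alpha)\}\asymp G(\ln t_*)(1-\alpha/\beta).$$

If $\kappa=0$, note that a positive affine function on an interval is at most twice its midpoint value, and at least half that value on the middle half. Thus
$$\sup G\asymp G(\ln t_*),\qquad \int G\,du\asymp G(\ln t_*)\ln(\beta/\alpha)\asymp G(\ln t_*)(1-\alpha/\beta)\ln(2\beta/\alpha).$$

All constants are independent of $a$. Since $t_*$ is subanalytic, these expressions have the form (4). Summing over terms and cells proves (i). For (ii), take the points $y$ corresponding to the $t_*$, extended by $1/2$ where they are undefined.

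For (iii), use the cell whose fiber over $a$ has left endpoint $0$. If $\theta(a)=0$, then $t=y$. Otherwise $t\asymp|\theta(a)|$ for $y<|\theta(a)|/2$. After a finite partition of $A$, we therefore have
$$\sigma_i\asymp s_i(a)y^{p_i},\qquad \tau_{ij}\asymp c_{ij}(a)y^{p_{ij}}$$
below a positive subanalytic threshold, where each $s_i$ vanishes everywhere or nowhere on each part.

Since $\tau_{ij}\ge2$, we have $p_{ij}\le0$. If $p_{ij}=0$, then $\ln2\le\ln\tau_{ij}\le Cc_{ij}(a)$. If $p_{ij}<0$, then $\ln\tau_{ij}\asymp\ln(e+1/y)$ below a further subanalytic threshold. Each nonzero term is thus within a subanalytic factor of an order. Take $\Phi_a$ to be the largest of these orders, or zero if there are none. ∎

For any subanalytic $K:\Omega\to[2,\infty)$, the function $y\mapsto\operatorname{vol}\{K\ge1/y\}$ is log-tame by (i), and it tends to zero with $y$. By (iii), there is $\gamma>0$ such that
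$$\mathbb P(K(X)\ge1/y)=O(y^\gamma),\qquad\text{and hence}\qquad\mathbb E\ln K(X)<\infty.\tag{6}$$

## Appendix B: Proof of Theorem 1

Positive constants $c,C$ may depend on the model. They do not depend on $\varepsilon$, the input point or the bank.

*Step 1: Local orders.* Identify $\mathbb R^q$ with $(0,1)^q$ by a semialgebraic bijection. By Lemma 1(i) and (ii), $V$ is log-tame on $\Omega\times(0,1)^2$. Moreover, there are subanalytic maps $w_1,\dots,w_N$ with
$$V(z,r,\varepsilon)\asymp\tilde V(z,r,\varepsilon):=\sum_{i=1}^N\operatorname{vol}\{x\in Q(z,r):\Delta(x,w_i(z,r,\varepsilon))\le\varepsilon\}.\tag{7}$$

Continuity and $\inf_w\Delta(z,w)=0$ give $V>0$. Lemma 1(iii) therefore assigns an order to each $(z,r)$. Since $V\le1$, each of these orders has $\lambda>0$ or $\lambda=\mu=0$, so it is bounded on $(0,1)$.

There are finitely many orders, and $V$ is monotone in $r$. The order therefore stabilizes as $r\to0$ to some $\Phi_z$. This is a first-order condition on $z$, which proves (a). Monotonicity also gives
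$$\liminf_{\varepsilon\to0}\tilde V(z,r,\varepsilon)/\Phi_z(\varepsilon)>0\qquad\text{for all }z,r.\tag{8}$$

Choose a subanalytic radius $r(z)$ in the stable range, and let $K_0(z)$ be the corresponding factor from Lemma 1(iii). For $\varepsilon\ge1/K_0(z)$ we have $V\le1\le K_0(z)^{\lambda(z)}\Phi_z(\varepsilon)$. Hence there is a subanalytic $K\ge\max\{2,1/r(\cdot)\}$ with
$$V(z,1/K(z),\varepsilon)\le K(z)\Phi_z(\varepsilon)\qquad\text{for all }\varepsilon>0.\tag{9}$$

List the distinct values of $\Phi_z$ as $\Phi_1,\dots,\Phi_J$, with exponents $\lambda_1,\dots,\lambda_J$. The right side of (2) equals $\mathbb E\ln(1/\Phi_X(\varepsilon))+O(1)$.

*Step 2: Converse.* We use a weighted form of the Shannon lower bound. Put $k(x)=\lceil\log_2K(x)\rceil$ and
$$\Omega_{jk}=\{x:\Phi_x=\Phi_j,\ k(x)=k\}.$$
Divide $\Omega$ into $2^{kd}$ cubes of side $2^{-k}$. A cube containing a point $z\in\Omega_{jk}$ lies in $Q(z,1/K(z))$. By (9), for every $w$ and $\varepsilon$,
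$$\operatorname{vol}\{x\in\Omega_{jk}:\Delta(x,w)\le\varepsilon\}\le2^{k(d+1)}\Phi_j(\varepsilon).$$

We have $e^{-\Delta/\varepsilon}\le\int_0^\infty e^{-s}\mathbf 1\{\Delta\le(1+s)\varepsilon\}\,ds$ and $\Phi_j((1+s)\varepsilon)\le(1+s)^{\lambda_j}\Phi_j(\varepsilon)$. Therefore
$$\int_{\Omega_{jk}}e^{-\Delta(x,w)/\varepsilon}dx\le C\,2^{k(d+1)}\Phi_j(\varepsilon).$$

Set $\psi(x)=2^{-(d+2)k(x)}/\Phi_x(\varepsilon)$. Summing over $j$ and $k$, and using the bounded density, gives $\mathbb E[\psi(X)e^{-\Delta(X,w)/\varepsilon}]\le C$ for all $w$.

Apply the Donsker–Varadhan inequality to $P_{XT}$ and $P_X\otimes P_T$. Every bank and gate feasible in (1) satisfy
$$\begin{aligned}I(X;T)&\ge\mathbb E\ln\psi(X)-\mathbb E\Delta(X,W_T)/\varepsilon-\ln C\\&\ge\mathbb E\ln\frac1{\Phi_X(\varepsilon)}-(d+2)(\ln2)\,\mathbb Ek(X)-1-\ln C.\end{aligned}$$
By (6), $\mathbb Ek(X)$ is finite. This proves the lower bound.

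*Step 3: A covering measure.* Let $\pi_\varepsilon$ be the law of $w_i(z,r,\varepsilon)$ when $(i,z,r)$ is uniform on $[N]\times\Omega\times(0,1)$. Put
$$\rho(x,\varepsilon)=\pi_\varepsilon\{w:\Delta(x,w)\le\varepsilon\}.$$
This function is log-tame by Lemma 1(i). Lemma 1(iii) provides an order $\Psi_x$, possibly zero, and a factor $K_1(x)$.

We claim that $\Psi_x=o(\Phi_x)$ only on a null set. Suppose otherwise. Then for some pair $\Psi=o(\Phi)$ and some integer $L$, the set
$$\{x:\Phi_x=\Phi,\ \Psi_x=\Psi,\ K_1(x)\le L\}$$
has positive volume. Being subanalytic, it contains an open ball $O$. For $\varepsilon<1/L$, Fubini's theorem gives
$$L\Psi(\varepsilon)\ge\int_O\rho(x,\varepsilon)\,dx\ge\frac1N\iint_{Q(z,r)\subset O}\tilde V(z,r,\varepsilon)\,dz\,dr.$$
Divide by $\Phi(\varepsilon)$. The left side tends to zero. The right side has a positive lower limit, by (8) and Fatou's lemma. This contradiction proves the claim.

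There are only finitely many pairs of orders. After multiplying $K_1$ by a constant, we therefore have, for almost every $x$,
$$\rho(x,\varepsilon)\ge\Phi_x(\varepsilon)/K_1(x)\qquad\text{for all }\varepsilon<1/K_1(x).\tag{10}$$

By (6), we can fix an integer $a\ge1$ such that $\mathbb P(K_1(X)\ge\varepsilon^{-a})\le\varepsilon$ for small $\varepsilon$. Let $\mathcal G$ be the set where (10) holds and $K_1(x)<\varepsilon^{-a}$. Put $\bar\pi=(\pi_\varepsilon+\pi_{\varepsilon^a})/2$ and $b=1+a\max_j\lambda_j$. Then
$$\bar\pi\{w:\Delta(x,w)\le\varepsilon\}\ge c\,\Phi_x(\varepsilon)K_1(x)^{-b}\qquad(x\in\mathcal G).\tag{11}$$
Indeed, for $\varepsilon<1/K_1(x)$ this follows from (10). Otherwise $\varepsilon^a<1/K_1(x)\le\varepsilon$, and (10) gives $\rho(x,\varepsilon^a)\ge K_1(x)^{-b}$. That suffices because the orders $\Phi_j$ are bounded on $(0,1)$.

*Step 4: A deterministic gate.* We use a first-match code, as in [20]. Draw $W_1,W_2,\dots$ independently from $\bar\pi$. For $x\in\mathcal G$, let $T(x)$ be the first index $t$ with $\Delta(x,W_t)\le\varepsilon$. Set $T(x)=1$ elsewhere.

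By (11), the mean of $\Phi_x(\varepsilon)T(x)$ over the random sequence is at most $CK_1(x)^b$. Jensen's inequality and (6) show that some fixed sequence satisfies
$$\mathbb E\ln\big(1+\Phi_X(\varepsilon)T(X)\big)\le C.\tag{12}$$
In particular, $T$ is finite almost surely. Choose $n$ with $\mathbb P(T>n)\le\varepsilon$, and reset $T$ to $1$ whenever it exceeds $n$. The bank is now finite, (12) still holds, and the excess risk is at most $3\varepsilon$.

Write $\phi_j=\Phi_j(\varepsilon)$ and
$$\zeta(t)=\frac1J\sum_{j=1}^J\frac{\phi_j}{(1+\phi_jt)^2}.$$
Comparison with an integral gives $\sum_{t\ge1}\zeta(t)\le1$. Keeping only the summand that corresponds to $\Phi_X$, and using (12), we obtain
$$H(T)\le\mathbb E\ln\frac1{\zeta(T)}\le\mathbb E\ln\frac1{\Phi_X(\varepsilon)}+\ln J+2C.$$
Replacing $\varepsilon$ by $\varepsilon/3$ changes this bound by $O(1)$. This proves (b) and (c). ∎

## Appendix C: Proofs of Theorems 2 and 3

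Put $\eta=\sqrt\varepsilon<1$. By Theorem 1, it suffices to find the order of $V$ at almost every $z$.

*Proof of Theorem 2.* By analyticity, the Hessian has rank $k$ on an open set of full measure. Fix $z$ in this set. Choose orthogonal coordinates $x=(y,x')$, with $y\in\mathbb R^k$, such that $\nabla_y^2f(z)$ is invertible. Let $P(\xi)=\sum_{i\le k}\pm\xi_i^2$ have the same signature, and define
$$\omega(\eta)=\begin{cases}\eta^{1/2},&k=1,\\ \eta\ln(1/\eta),&\text{signature }(1,1),\\ \eta,&\text{otherwise.}\end{cases}$$

Within a fixed ball, the set $\{|P-c|\le\eta\}$ has volume $O(\omega(\eta))$, uniformly in $c\in\mathbb R$. The first case is immediate. In the second, write $P=st$ and integrate $\min\{1,\eta/|s|\}$. In the third, two squares have the same sign, and the sections in those variables have area at most $2\pi\eta$. In the first two cases, $c=0$ attains the order $\omega$ in every neighborhood of the origin.

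Let $a_0=\nabla_yf(z)$. The Morse lemma with parameters gives $\delta>0$ with the following property. For $|a-a_0|\le\delta$ and $x$ near $z$,
$$f(y,x')-a\cdot y=P(\xi)+\gamma(x',a),$$
where $y\mapsto\xi$ is a change of variables with Jacobian uniformly bounded above and below. Integrating first in $y$ bounds the served volume by $O(\omega(\eta))$ for every expert whose $y$-slope $a$ is in this range.

If $|a-a_0|>\delta$ and $r$ is small, then $f-h$ has derivative at least $\delta/2$ in a fixed direction throughout $Q(z,r)$. The served volume is then $O(\eta)$. Hence $V=O(\omega(\eta))$.

For the lower bound in the third case, take any expert with $h(z)=f(z)$ and $\nabla h\ne\nabla f(z)$. It serves a volume of order $\eta$.

In the first two cases, take the tangent expert, so that $f-h=P(\xi)+\tilde\gamma(x')$. Here $\tilde\gamma(x')$ is the critical value of $f-h$ in $y$. Its Hessian is the Schur complement of $\nabla_y^2f$ in $\nabla^2f$, which vanishes because $\nabla^2f$ has rank $k$. Its value and gradient vanish at $z$, so $\tilde\gamma=0$. This expert serves a volume of order $\omega(\eta)$.

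Thus $(\lambda,\mu)$ equals $(1/4,0)$, $(1/2,1)$ and $(1/2,0)$ in the three cases. ∎

*Proof of Theorem 3.* The tangent expert at $z$ has error $B(x-z)$. By homogeneity, $V(z,r,\varepsilon)\ge r^dv_B(\varepsilon)$ for small $r$.

For the upper bound we remove the affine terms by differencing, in analogy with bias estimates for tensors over finite fields [21]. Write $h(u,v)=a(u)+b(v)+c$, with $a,b$ linear, and consider the set $\{|B-h|\le\eta\}\cap\Omega$.

For fixed $u$, translate each nonempty section so that one of its points moves to the origin. The translated section lies in
$$\{v:\|v\|_\infty\le1,\ |B(u,v)-b(v)|\le2\eta\}.$$
Now fix $v$ and do the same to the $u$-sections of this new set. They move into
$$\{u:\|u\|_\infty\le1,\ |B(u,v)|\le4\eta\}.$$
Two applications of Fubini's theorem give $V\le v_B(16\varepsilon)$. The result follows from (3). ∎

## Appendix D: Proof of Theorem 4

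*Achievability.* Let $E,F$ attain $\nu$, and put $E_0=E\cap F$ and $E_1=E+F$. Symmetry gives $\Gamma(E_0,E_1)=0$, and $\operatorname{codim}E_0+\operatorname{codim}E_1=\nu$.

Take orthonormal coordinates adapted to $E_0\subseteq E_1\subseteq\mathbb R^d$. Tile space by boxes with side lengths $1$, $\varepsilon^{1/4}$ and $\varepsilon^{1/2}$ in the three successive blocks. Then $O(\varepsilon^{-\nu/4})$ boxes meet $\Omega$. On each box, the expert tangent at the center has error $\Gamma(y,y)=O(\sqrt\varepsilon)$.

The boxes are the Voronoi cells of their centers, so they are selected by maximizing affine scores. At sufficiently low temperature, the softmax of these scores misroutes with probability at most $\varepsilon$. Its risk is $O(\varepsilon)$, and
$$I(X;T)\le\ln n\le\tfrac\nu4\ln(1/\varepsilon)+O(1).$$
Rescaling $\varepsilon$ gives the upper bound.

*Converse.* Fix $t$ with $\mathbb P(T=t)>0$, and let $\varepsilon_t=\mathbb E[\Delta(X,W_t)\mid T=t]$. The density of $X$ given $T=t$ is within constant factors of the log-concave density proportional to $g_t\mathbf 1_\Omega$. Let the latter have mean $\bar x$, orthonormal covariance eigenvectors $b_i$, and eigenvalues $s_i^2\le d$.

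Substitute $x=\bar x+\sum_is_i\xi_ib_i$. An isotropic log-concave density on $\mathbb R^d$ is at least $2^{-8d}$ on the ball $|\xi|\le1/9$ [22, Thm. 5.14]. The expert's error is a quadratic polynomial $P(\xi)$ whose second-order coefficients are $s_is_j\Gamma(b_i,b_j)$. Equivalence of norms on quadratic polynomials gives
$$\varepsilon_t\ge c\int_{|\xi|\le1/9}\min\{1,|P|^2\}\,d\xi\ge c\min\{1,\|P\|^2\}\ge c\max_{i,j}s_i^2s_j^2|\Gamma(b_i,b_j)|^2.\tag{13}$$
The last step uses the uniform bound on these coefficients.

Form a bipartite graph on two copies of $[d]$, joining $i$ to $j$ when $\Gamma(b_i,b_j)\ne0$. Given a vertex cover, the uncovered basis vectors on the two sides span subspaces $E,F$ with $\Gamma(E,F)=0$. Every cover therefore has at least $\nu$ vertices. By König's theorem, the graph has a matching with $\nu$ edges.

Now maximize $\prod_{(i,j)\in\mathcal M}|\Gamma(b_i,b_j)|$ over all $\nu$-edge matchings $\mathcal M$ of the complete bipartite graph. This maximum is a positive continuous function of the orthonormal basis. By compactness, it is bounded below by a positive constant. For a maximizing matching, (13) gives
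$$\prod_{i=1}^ds_i^2\le C\prod_{(i,j)\in\mathcal M}s_is_j\le C\varepsilon_t^{\nu/2}.$$
The first inequality holds because each index occurs at most twice in $\mathcal M$ and $s_i\le\sqrt d$.

Given $T=t$, the variance of $X$ along $b_i$ is at most $Cs_i^2$. Writing $\mathcal H$ for differential entropy, the Gaussian maximum-entropy bound yields
$$\mathcal H(X\mid T=t)\le\sum_i\ln s_i+C\le\tfrac\nu4\ln\varepsilon_t+C.$$
Finally, average over $t$, apply Jensen's inequality, and use $\mathbb E\varepsilon_T\le\varepsilon$:
$$I(X;T)=\mathcal H(X)-\mathcal H(X\mid T)\ge\tfrac\nu4\ln(1/\varepsilon)-C.\qquad∎$$
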